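\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\TT}{\mathbb{T}_\mu}

\title{Power of the Graph Spanning Ratio Test\\ via a Single Exponential Moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the power theorem of Papagiannouli, Sun and Spokoiny for the graph spanning ratio test of a change in a high-dimensional Gaussian mean. The existing argument, which goes back to Baraud, Huet and Laurent, controls the numerator and the denominator by separate quantile inequalities. Ours applies Markov's inequality once, and needs only a Gaussian integral and $\log v\le v-1$. It covers all dimensions, window lengths and error probabilities, under a weaker separation condition than the one derived in the original proof. The threshold printed in the original statement differs from the derived one by a bracket. We show that the printed version is false in general, and prove it whenever the dimension is at least $5\log(1/\beta)$, where $1-\beta$ is the required power. The same exponential moment also yields the minimax separation rate.
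\end{abstract}

\section{Introduction}

Change-point detection grew out of industrial inspection, with the sequential procedures of Page \cite{page} and Lorden \cite{lorden} among its early landmarks. One observes vectors $Y_1,Y_2,\ldots\in\mathbb{R}^d$ and asks whether their distribution changes at some time. When $d$ exceeds the number of observations in the scanning window, statistics that invert a sample covariance matrix are no longer available.

Graph-based methods avoid this obstacle by working with distances between observations. Friedman and Rafsky \cite{fr} built a two-sample test on the minimum spanning tree, and Chen and Zhang \cite{cz} located changes by counting the edges that cross a candidate time. Sun, Papagiannouli and Spokoiny \cite{sps19,sps22} compared sums of squared edge lengths instead, which gives the graph spanning ratio (GSR). The main guarantee for this method is the power theorem of Papagiannouli, Sun and Spokoiny \cite[Theorem 3.4]{pss}. For the complete graph and Gaussian data, it says that the test detects a change with probability at least $1-\beta$ once the separation in one window exceeds an explicit threshold.

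In this setting the GSR is a ratio $X/Z$ of independent non-central $\chi^2$ variables, and the task is to bound $\PP(X\le\rho Z)$ for the critical value $\rho$. The proof in \cite{pss} follows the analysis of Fisher tests by Baraud, Huet and Laurent \cite{bhl}, which is the closest earlier work and the simplest earlier route we know. It splits $\beta$ between $X$ and $Z$. It then imports two quantile inequalities of Birg\'e \cite{birge}, each obtained by optimizing and inverting a Chernoff bound. Finally, it extracts the non-centralities from the resulting square roots by two weighted arithmetic--geometric mean inequalities and recombines the estimates.

None of these steps is needed. The proof below has the following features.
\begin{enumerate}
\item \textbf{One estimate}: The bound $\log\EE e^{sX}\le s\,\EE X/(1-2s)$ holds for both signs of $s$, so it serves numerator and denominator alike. Degrees of freedom and non-centrality enter only through their sum $\EE X$.
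\item \textbf{One event}: Markov's inequality is applied to an exponential of $\rho Z-X$ at one explicit parameter. The resulting condition is already linear in the non-centralities. There is no union bound, optimization or quantile inversion.
\item \textbf{No loss}: The condition derived in \cite{pss} implies ours for all values of the parameters.
\end{enumerate}

The tools are classical. The exponential Markov inequality is due to Bernstein and Chernoff \cite{chernoff}, and Birg\'e's inequalities start from the same Laplace transform. Clearing the denominator before taking an exponential moment is how Dasgupta and Gupta \cite{dg} treat ratios of central $\chi^2$ variables in their proof of the Johnson--Lindenstrauss lemma. Our contribution is the observation that this device, with an estimate involving only the means, handles two non-centralities at no extra cost and gives the whole power theorem.

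The statement in \cite{pss} needs care on two points. Its separation parameters are described as expected spanning distances, but its proof uses them as non-centralities. Also, its threshold is bracketed differently from the one at which its proof arrives. On both points the literal statement is false, as we show by examples. We prove the version derived in \cite{pss} without restriction. We also prove the printed threshold with an additive correction, which can be dropped in high dimension and at the usual error levels.

Section \ref{sec:method} recalls the test, and Section \ref{sec:theory} states the results. The complete proof of the power theorem is Appendix \ref{app:power}. The remaining appendices are complements that it does not use.

\section{Method: the graph spanning ratio test}\label{sec:method}

\subsection{Notation}

Fix a time $t$ and a nonempty set $\mathfrak{N}\subset\{2,\ldots,t-1\}$ of window lengths. For $n\in\mathfrak{N}$, let $G_{2n}$ be the complete graph on $\{t-n,\ldots,t+n-1\}$. Let $G^l_n$ and $G^r_n$ be the complete graphs on its first and last $n$ vertices. The spanning distance of a graph $G$ with edge set $E$ is $\|W_G\|^2=\sum_{\{i,j\}\in E}\|Y_i-Y_j\|^2$. The GSR for the mean is
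\[
R_{\mu,n}=\frac{\|W_{G_{2n}}\|^2-2\|W_{G^l_n}\|^2-2\|W_{G^r_n}\|^2}
{2\|W_{G^l_n}\|^2+2\|W_{G^r_n}\|^2}.
\]
We write $\chi^2_k(\lambda)$ for the law of $\|\xi\|^2$, where $\xi\sim\mathcal{N}(m,I_k)$ and $\|m\|^2=\lambda$. Its mean is $k+\lambda$. The upper $\alpha$-quantile of the Fisher distribution is $F^{-1}_{N,D}(\alpha)$. Throughout, we work in the Gaussian setting of \cite[Theorem 3.4]{pss}.

\begin{condition}[Gaussian observations]
The vectors $Y_i\sim\mathcal{N}(m_i,\sigma^2I_d)$ are independent, with arbitrary means $m_i$ and unknown $\sigma>0$. Under the null hypothesis $H_0$, all the means are equal.
\end{condition}

\subsection{Threshold for detection}

Each window has a level $\alpha_{\mu,n}\in(0,1)$. Its critical value $\rho_n$ is the upper $\alpha_{\mu,n}$-quantile of $R_{\mu,n}$ under $H_0$. The pooled test rejects when
\[
\TT=\sup_{n\in\mathfrak{N}}\{R_{\mu,n}-\rho_n\}
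\]
is positive.

\section{Theoretical validation}\label{sec:theory}

\subsection{Power of the test for multiple windows}

We begin by making the non-centralities explicit. A bar with superscript $l$ or $r$ denotes an average over the left or right half of the window.

\begin{definition}\label{def:mu}
The separation between the halves and the variation within them are
\[
\|\mu_{gap,n}\|^2=\frac n2\|\bar m^l-\bar m^r\|^2,\qquad
\|\mu^h_{G_n}\|^2=\sum_{i\in G^h_n}\|m_i-\bar m^h\|^2,\quad h\in\{l,r\}.
\]
Put $a_n=\|\mu_{gap,n}\|^2/\sigma^2$ and $b_n=(\|\mu^l_{G_n}\|^2+\|\mu^r_{G_n}\|^2)/\sigma^2$. Let $N_n=d$ and $D_n=2(n-1)d$.
\end{definition}

The next lemma is the usual analysis-of-variance decomposition. Its null case appears for the GSR in \cite{sps22}.

\begin{lemma}[Distribution of the GSR]\label{lem:law}
We have $R_{\mu,n}=X/Z$ with independent $X\sim\chi^2_{N_n}(a_n)$ and $Z\sim\chi^2_{D_n}(b_n)$. In particular, $\rho_n=\frac{N_n}{D_n}F^{-1}_{N_n,D_n}(\alpha_{\mu,n})$.
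\end{lemma}

\begin{theorem}[Power of the test]\label{thm:power}
Let $\beta\in(0,1)$. Then $\PP(\TT>0)\ge1-\beta$ if, for some $n\in\mathfrak{N}$,
\begin{equation}\label{eq:new}
N_n+a_n\ \ge\ \tfrac53\rho_n(D_n+b_n)+5(1+\rho_n)\log(1/\beta).
\end{equation}
In particular, this holds if $\sup_{n\in\mathfrak{N}}\{\|\mu_{gap,n}\|^2-\Delta_\mu(n)\}\ge0$, where
\begin{equation}\label{eq:derived}
\Delta_\mu(n)=C_1\Big(\|\mu^l_{G_n}\|^2+\|\mu^r_{G_n}\|^2+A_n\sigma^2\Big)-\tfrac54B_n\sigma^2
\end{equation}
and, with $L=\log(2/\beta)$,
\begin{gather*}
C_1=5\frac{N_n}{D_n}F^{-1}_{N_n,D_n}(\alpha_{\mu,n}),\\
A_n=D_n+2\sqrt{D_nL}+4L,\qquad B_n=N_n-2\sqrt{N_nL}-10L .
\end{gather*}
\end{theorem}

Both results are proved in Appendix \ref{app:power}. The threshold \eqref{eq:derived} is, constant for constant, the one in the next-to-last display of the proof of \cite[Theorem 3.4]{pss}, which is written there for $\sigma=1$.

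\subsection{The threshold as printed}

In the statement of \cite[Theorem 3.4]{pss}, the factor $C_1$ also multiplies the last term of \eqref{eq:derived}:
\[
\widetilde\Delta_\mu(n)=C_1\Big(\|\mu^l_{G_n}\|^2+\|\mu^r_{G_n}\|^2+C_2\sigma^2\Big),
\qquad C_2=A_n-\tfrac54B_n .
\]
Since $C_1$ is of order $1/n$, this threshold loses its dependence on $\beta$ as the window grows. It therefore cannot be valid for all parameters, but \eqref{eq:new} recovers it in a wide range.

\begin{proposition}[Printed threshold]\label{prop:printed}
Let $\beta\in(0,1)$ and $n\in\mathfrak{N}$. Each of the following implies $\PP(\TT>0)\ge1-\beta$:
\begin{enumerate}
\item[(i)] $\|\mu_{gap,n}\|^2\ge\widetilde\Delta_\mu(n)+\big(5\log(1/\beta)-d\big)\sigma^2$;
\item[(ii)] $\|\mu_{gap,n}\|^2\ge\widetilde\Delta_\mu(n)$ and $d\ge5\log(1/\beta)$;
\item[(iii)] $\|\mu_{gap,n}\|^2\ge\widetilde\Delta_\mu(n)$, $d\ge2$ and $\beta\ge\alpha_{\mu,n}$.
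\end{enumerate}
However, for every dimension and level there are $\beta$ and $n$ for which $\|\mu_{gap,n}\|^2\ge\widetilde\Delta_\mu(n)$ alone does not imply it.
\end{proposition}

The proof is in Appendix \ref{app:printed}. There we also check that reading the parameters as expected spanning distances does not rescue the printed statement.

\subsection{Minimum radius of the mean separation}

The exponential moment behind Theorem \ref{thm:power} is accurate enough to reach the minimax rate.

\begin{proposition}[$(\alpha,\beta)$ minimum radius]\label{prop:radius}
Let $\mathfrak{N}=\{n\}$, $\alpha=\alpha_{\mu,n}$ and $\beta\in(0,1-\alpha)$. Suppose that the mean is constant on each half of the window. Put
\[
\ell=\log\frac1{\alpha\beta},\qquad \theta=\sqrt{2\log\big(1+4(1-\alpha-\beta)^2\big)} .
\]
\begin{enumerate}
\item[(i)] If $D_n\ge8\log(1/\alpha)$ and $a_n\ge8\sqrt{d\ell}+16\ell$, then $\PP(\TT>0)\ge1-\beta$.
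\item[(ii)] If $0\le a\le\theta\sqrt d$, then every level-$\alpha$ test based on the window has power at most $1-\beta$ at some alternative with $a_n=a$. For the GSR test this holds at every such alternative.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{app:radius}. The rate is not new. Bounds of type (i) for Fisher tests are in \cite{bhl}, and (ii) with its proof is due to Ingster \cite{ingster} and Baraud \cite{baraud}. In the normalization of Definition \ref{def:mu}, the critical squared separation has order $\sqrt d\,\sigma^2$. If the change is instead measured by $\sum_{i\in G^l_n,\,j\in G^r_n}\|m_i-m_j\|^2=2n\sigma^2a_n$, then (ii) implies the lower bound $\theta\sqrt{nd}\,\sigma^2$ of \cite[Proposition 3.5]{pss}.

\section*{Conclusion}

The power of the Gaussian complete-graph GSR test is controlled by the means of its numerator and denominator, through one exponential moment. This proves the power theorem without any deviation inequality for $\chi^2$ quantiles, and under a weaker hypothesis. The bootstrap calibration and the non-Gaussian approximation in \cite{pss} are separate questions, which we have not considered.

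\appendix
\section{Proof of theorems}

Once a window is fixed, we write $N,D,a,b,\rho,\alpha$ for $N_n,D_n,a_n,b_n,\rho_n,\alpha_{\mu,n}$.

\subsection{Power of the test}\label{app:power}

\begin{proof}[Proof of Lemma \ref{lem:law}]
Define $X$ and $Z$ by
\[
\sigma^2X=\frac n2\|\bar Y^l-\bar Y^r\|^2,\qquad
\sigma^2Z=\sum_{i\in G^l_n}\|Y_i-\bar Y^l\|^2+\sum_{i\in G^r_n}\|Y_i-\bar Y^r\|^2 .
\]
These are the squared norms of the projections of the data onto two orthogonal subspaces of $(\mathbb{R}^d)^{2n}$. The first consists of the vectors $(v,\ldots,v,-v,\ldots,-v)$ and has dimension $N$. The second consists of the vectors that sum to zero on each half and has dimension $D$. Hence $X$ and $Z$ are independent and have the stated laws.

The two subspaces together span the vectors with total sum zero, so $\sigma^2(X+Z)$ is the sum of squares about the window average. The identity $\sum_{i<j}\|y_i-y_j\|^2=k\sum_i\|y_i-\bar y\|^2$ for $k$ points now gives
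\begin{equation}\label{eq:W}
\|W_{G_{2n}}\|^2=2n\sigma^2(X+Z),\qquad
\|W_{G^l_n}\|^2+\|W_{G^r_n}\|^2=n\sigma^2Z .
\end{equation}
Thus $R_{\mu,n}=X/Z$. Under $H_0$ we have $a=b=0$, which identifies $\rho$.
\end{proof}

\begin{lemma}[Exponential moment]\label{lem:key}
Let $X$ and $Z$ be independent, possibly non-central, $\chi^2$ variables. For $u>2\rho>0$,
\[
\PP(X\le\rho Z)\le\exp\Big(\frac{\rho\,\EE Z}{u-2\rho}-\frac{\EE X}{u+2}\Big).
\]
\end{lemma}

\begin{proof}
Let $\xi\sim\mathcal{N}(m,1)$ and $s<1/2$. Completing the square and using $\log v\le v-1$, we get
\[
\log\EE e^{s\xi^2}=\frac12\log\frac1{1-2s}+\frac{sm^2}{1-2s}\le\frac{s}{1-2s}\,\EE\xi^2 .
\]
Both ends are additive over independent summands, so the bound holds with $X$ or $Z$ in place of $\xi^2$. By Markov's inequality and independence, $\PP(X\le\rho Z)\le\EE e^{\rho Z/u}\,\EE e^{-X/u}$. Apply the bound with $s=\rho/u$ and $s=-1/u$.
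\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:power}]
For each window, $\TT\le0$ implies $X\le\rho Z$. Lemma \ref{lem:key} with $u=3+5\rho$ gives
\[
\PP(\TT\le0)\le\exp\Big(\frac{\rho(D+b)}{3(1+\rho)}-\frac{N+a}{5(1+\rho)}\Big),
\]
and \eqref{eq:new} says exactly that the right side is at most $\beta$.

For the second assertion, choose $n$ in the finite set $\mathfrak{N}$ with $\|\mu_{gap,n}\|^2\ge\Delta_\mu(n)$. Since $C_1=5\rho$, $A_n\ge D+4L$ and $B_n\le N-10L$,
\[
\tfrac54(N+a)\ \ge\ \tfrac54N+a\ \ge\ 5\rho(D+b+4L)+\tfrac{25}2L .
\]
Hence $N+a\ge4\rho(D+b)+(10+16\rho)L$, which implies \eqref{eq:new} term by term.
\end{proof}

\subsection{The threshold as printed}\label{app:printed}

\begin{proof}[Proof of Proposition \ref{prop:printed}]
Put $x=\log(1/\beta)<L$. Dropping the square roots gives
\begin{equation}\label{eq:C2}
C_2\ge D-\tfrac54N+16x .
\end{equation}
Since $D\ge2N$, we have $C_2\ge D/3+x$. Therefore $\widetilde\Delta_\mu(n)/\sigma^2\ge\frac53\rho(D+b)+5\rho x$, and (i) implies \eqref{eq:new}. Case (ii) is contained in (i).

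In case (iii) we may assume $N<5x$, since otherwise (ii) applies. Then \eqref{eq:C2} gives $C_2\ge D+x$, so
\[
a\ge\tfrac53\rho(D+b)+5\rho x+\tfrac{10}3\rho D .
\]
For $d\ge2$ and $y\ge0$ we have $\PP(\chi^2_d>y)\ge\PP(\chi^2_2>y)=e^{-y/2}$. Under $H_0$, conditioning on $Z$ and Jensen's inequality thus give
\[
\beta\ge\alpha=\PP_0(X>\rho Z)\ge\EE_0e^{-\rho Z/2}\ge e^{-\rho D/2}.
\]
So $\rho D\ge2x$, and \eqref{eq:new} follows.

For the last assertion, fix $d$ and $\alpha$, and let $q$ be the upper $\alpha$-quantile of $\chi^2_d$. Take $\mathfrak{N}=\{n\}$ and a single change at $t=n+1$, with $a=6q$ and $b=0$. As $n\to\infty$, we have $Z/D\to1$ in probability, both under this alternative and under $H_0$. Hence $\rho D\to q$ and
\[
\PP(\TT\le0)\to p:=\PP\big(\chi^2_d(6q)\le q\big)>0 .
\]
Fix any $\beta\in(0,p)$. Then $C_2/D\to1$, so $\widetilde\Delta_\mu(n)/\sigma^2\to5q<a$. For large $n$ the printed condition holds, while the power is below $1-\beta$.
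\end{proof}

\paragraph{Expected spanning distances.}
Suppose that the three parameters in Definition \ref{def:mu} are replaced by the expected sums of squared edge lengths across the gap and within the halves, as in the wording of \cite{pss}. Fix $d$, $\alpha$ and $\beta<1-\alpha$, and use one window. Under $H_0$ the gap has expectation $2n^2d\sigma^2$, and the halves together have expectation $2n(n-1)d\sigma^2$. As $C_1=O(1/n)$, both thresholds are $O(n)$. So for large $n$ the null hypothesis itself meets the separation condition, although the rejection probability is $\alpha$.

The earlier version \cite{sps22} uses, in place of the gap, the expectation of the residual spanning distance, that is, of the numerator of $R_{\mu,n}$. By \eqref{eq:W}, the printed condition then reads $2(N+a)\ge5\rho(D+b+C_2/n)$. The example with $a=6q$ refutes this version too. On the other hand, the condition gives $\frac23(N+a)\ge\frac53\rho(D+b)$, so it implies \eqref{eq:new} whenever $d\ge15\log(1/\beta)$.

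\subsection{Minimum radius of the mean separation}\label{app:radius}

\begin{proof}[Proof of Proposition \ref{prop:radius}]
(i) In Lemma \ref{lem:key}, put $y=\sqrt{\EE X}$ and $z=\sqrt{\rho\,\EE Z}$. If $y>z$, the choice $u=2(z+\rho y)/(y-z)$ gives
\begin{equation}\label{eq:sqrt}
\PP(X\le\rho Z)\le\exp\bigg(-\frac{\big(\sqrt{\EE X}-\sqrt{\rho\,\EE Z}\big)^2}{2(1+\rho)}\bigg).
\end{equation}
(For a single non-central $\chi^2$ variable, a bound of this shape is \cite[Lemma S2]{rossell}.) Under $H_0$ we have $\alpha=\PP_0(Z\le X/\rho)$. If $\rho D>N$, then \eqref{eq:sqrt}, with $(Z,X,1/\rho)$ in place of $(X,Z,\rho)$, yields
\[
\sqrt{\rho D}\le\sqrt N+\sqrt{2(1+\rho)\log(1/\alpha)} .
\]
This inequality is trivial if $\rho D\le N$. It implies
\[
\rho D\le2N+4(1+\rho)\log(1/\alpha)\le D+(1+\rho)D/2,
\]
so $\rho\le3$. Consequently
\[
\sqrt{\rho D}+\sqrt{2(1+\rho)\log(1/\beta)}\le\sqrt d+4\sqrt\ell\le\sqrt{d+a}.
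\]
Since $b=0$, inequality \eqref{eq:sqrt} bounds the type II error by $\beta$.

(ii) Let $v$ be uniform on $\{\pm\sqrt{a/d}\}^d$. Give the two halves the means $\sigma v/\sqrt{2n}$ and $-\sigma v/\sqrt{2n}$, so that $a_n=a$. Let $\Lambda$ be the likelihood ratio of this mixture with respect to the zero-mean law. With $v'$ an independent copy of $v$,
\[
\EE_0\Lambda^2=\EE e^{\langle v,v'\rangle}=\cosh(a/d)^d\le e^{a^2/(2d)}\le1+4(1-\alpha-\beta)^2 .
\]
The average power of a level-$\alpha$ test is therefore at most
\[
\alpha+\tfrac12\EE_0|\Lambda-1|\le\alpha+\tfrac12\big(\EE_0\Lambda^2-1\big)^{1/2}\le1-\beta .
\]
By Lemma \ref{lem:law}, the GSR test has the same power at all alternatives with $a_n=a$ and $b_n=0$.
\end{proof}

\end{document}
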